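\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\pop}{\mathfrak p}
\newcommand{\dop}{\mathfrak d}
\newcommand{\apply}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Convergence Rates\\
for the Countable Generalized Moment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
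Gamertsfelder and Mourrain showed that the Moment-Sum-of-Squares (Moment-SoS)
relaxations of a Generalized Moment Problem (GMP) with countably many
constraints converge at a polynomial rate, provided the problem is $S$-full and
Archimedean and its dual optimum is attained. Their proof rests on four
effective Positivstellens\"atze, taken from four papers, and on a duality
theorem for infinite linear programs. We give a short proof that assumes no
Positivstellensatz. One averaging operator yields the degree bounds in all four
geometric cases, with the same or better exponents, and the Hahn--Banach theorem
closes the duality gap.
\end{abstract}

\noindent\textbf{Key words.} Generalized moment problems, Moment-SoS
relaxations, effective Positivstellensatz, Jackson kernel, convergence rates

\smallskip
\noindent\textbf{MSC codes.} 44A60, 90C22, 14P10, 41A17

\bigskip

In the Generalized Moment Problem (GMP), a linear cost is minimized over
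positive measures whose moments obey linear constraints. Lasserre's Moment-SoS
hierarchy \cite{Las01,Las08} replaces the measures by functionals that are
nonnegative on a quadratic module truncated at degree $\ell$. Its convergence
comes from Putinar's Positivstellensatz \cite{Put}, and its speed is governed by
the degree of Putinar's certificates.

Schlosser, Tacchi and Lazarev \cite{STL} described a method for turning degree
bounds into rates for GMPs. Gamertsfelder and Mourrain \cite{GM} obtained an
explicit rate for vectors of measures under countably many conic constraints.
They perturb a dual maximizer so that its slack becomes strictly positive, and
then quote a degree bound: that of \cite{BM} for a general Archimedean module,
of \cite{BS} for the box, of \cite{LS} for the preordering of the box, or of
\cite{Slot} for the ball. Nearly all of the difficulty lies in these four
results.

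The degree bounds have since been improved. In terms of the {\L}ojasiewicz
exponent $L$, the rate $\ell^{-1/(2L)}$ is derived in \cite{HVZ} from the
theorem for the box, as is the rate $\ell^{-1/L}$ for preorderings. The sharp
general rate $\ell^{-2}\log^4\ell$ is proved in \cite{ZG} by a much longer
argument, which uses the effective Krivine--Stengle theorem and rational
approximation. It is also announced in \cite{B+}, with Lean certificates,
together with the rate $\ell^{-4}$ for regular constraints and a survey of
intermediate results. We do not compete with these sharp rates.

In this paper, we prove the theorem of \cite{GM}, degree bounds included, from
classical facts of analysis.

\medskip
\noindent\textbf{Theorem A.} (See Corollary~\ref{cor:main}) \emph{Let
Assumptions~\ref{as:feas}--\ref{as:att} and~\ref{as:arch} hold. For all $\ell$
beyond an explicit threshold, the primal and dual optima of the GMP and of its
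relaxation of order $\ell$ satisfy
\[
0\le\pop^*-\pop^*_\ell\le\dop^*-\dop^*_\ell\le\kappa\,\ell^{-\theta}.
\]
Here $\kappa$ is given by \eqref{eq:kappa}, and $\theta$ is the least of the
exponents of the supports: $1/L$ in general, $1$ for the box, and $2$ for the
preordering of the box and for the ball.}

\medskip
The corresponding exponents in \cite{GM} are $1/(2.5nL)$, $1$, $2$ and $2$.
Constants and thresholds are compared in Remark~\ref{rem:compare}.

Three ideas are borrowed. The first is the polynomial kernel method
\cite{Rez,FF,LS,Slot}, which certifies a polynomial by inverting a positive
integral operator. Our operator is the classical Jackson mean on the sphere
(see \cite{NS,Rag}). The second is the reduction to a simple set by subtracting
an element of the quadratic module \cite{Sch,NieS,BM,BS}. The third is the final
perturbation of the dual maximizer, which we take from \cite{GM}.

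The simplification comes from two observations. First, by Bernstein's
inequality, the operator of order $\ell$ is close to the identity in the uniform
norm up to a degree proportional to $\ell$. No expansion in orthogonal
polynomials and no eigenvalue estimate is then needed. Second, the same
operator, applied to the indicator function of $\{g_j<0\}$, supplies the
multiplier of the constraint $g_j$. No separate construction of step-like
polynomials is then needed.

Section~\ref{sec:gmp} sets up the GMP and its dual. Section~\ref{sec:sos} proves
the degree bounds, then Theorem~A, and then its consequence for the feasibility
sets. The proof of strong duality is in Appendix~\ref{app}.

\section{The Generalized Moment Problem and its dual}\label{sec:gmp}

Fix nonempty compact sets $S_i\subset\RR^{n_i}$, $i=1,\dots,m$. Let
$\mathcal C=\prod_i\mathcal C(S_i)$ be the space of vectors of continuous
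functions, $\mathcal C_+$ its cone of nonnegative elements, and $\mathcal M_+$
the cone of vectors of finite positive Borel measures on the $S_i$. The pairing
is $\apply\mu\varphi=\sum_i\int\varphi_i\,d\mu_i$.

The data are a cost $f\in\mathcal C$, a countable family $h=(h_j)_{j\in J}$ in
$\mathcal C$, a vector $t\in\RR^J$, and a convex cone $K\subset\RR^J$ that is
closed in the product topology. The dual cone $K^*$ consists of the finitely
supported $v$ with $u\cdot v\ge0$ for all $u\in K$. Writing
$h\cdot v=\sum_jv_jh_j$, the GMP and its dual are
\begin{align}
\pop^*&=\inf\{\apply\mu f:\ \mu\in\mathcal M_+,\ t-\apply\mu h\in K\},
\label{eq:P}\\
\dop^*&=\sup\{t\cdot v:\ v\in-K^*,\ f-h\cdot v\in\mathcal C_+\}.
\label{eq:D}
\end{align}
The hypotheses are those of \cite{GM}.

\begin{assumption}[Feasibility]\label{as:feas}
The feasible set $\mathcal F$ of \eqref{eq:P} is nonempty.
\end{assumption}

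\begin{assumption}[$S$-fullness]\label{as:full}
For some $w\in K^*$, every component $b_i$ of $b=h\cdot w$ has a positive
minimum $b_{i,\min}$ on $S_i$.
\end{assumption}

\begin{assumption}[Dual attainment]\label{as:att}
Problem \eqref{eq:D} has a maximizer $v^*$.
\end{assumption}

\begin{proposition}\label{prop:dual}
Under Assumptions~\ref{as:feas} and~\ref{as:full}, $\pop^*=\dop^*$, and this
value is finite.
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Moment-SoS relaxations and their convergence}\label{sec:sos}

For a tuple $g=(g_1,\dots,g_r)$ of polynomials in $n$ variables, put
$S(g)=\{x:g_1(x)\ge0,\dots,g_r(x)\ge0\}$. For real $\ell>0$, let $\Q_\ell(g)$ be
the cone of polynomials $\sigma_0+\sum_j\sigma_jg_j$ in which the $\sigma_j$ are
sums of squares and every term has degree at most $\ell$. The tuple is
\emph{Archimedean} if $R^2-|x|^2\in\Q_e(g)$ for some $R,e>0$.

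\begin{assumption}[Archimedean condition]\label{as:arch}
The components of $f$ and of the $h_j$ are polynomials, and $S_i=S(g^i)$ for
Archimedean tuples $g^1,\dots,g^m$.
\end{assumption}

Let $\Q_\ell=\prod_i\Q_\ell(g^i)$ and $J_\ell=\{j:\deg h_j\le\ell\}$. Denote by
$t^\ell,h^\ell,K^\ell$ the projections of $t,h,K$ to the coordinates in
$J_\ell$. With $\lambda$ ranging over linear functionals on vectors of
polynomials, the relaxations of order $\ell$ are
\begin{align}
\pop^*_\ell&=\inf\{\apply\lambda f:\ \lambda\ge0\text{ on }\Q_\ell,\
t^\ell-\apply\lambda{h^\ell}\in K^\ell\},\label{eq:Pl}\\
\dop^*_\ell&=\sup\{t\cdot v:\ v\in-K^*,\ \supp v\subset J_\ell,\
f-h\cdot v\in\Q_\ell\}.\label{eq:Dl}
\end{align}
Feasible $\lambda$ and $v$ satisfy
$\apply\lambda f\ge\apply\lambda{h\cdot v}\ge t\cdot v$, and every
$\mu\in\mathcal F$ is feasible in \eqref{eq:Pl}. Hence
\begin{equation}\label{eq:weak}
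\dop^*_\ell\le\pop^*_\ell\le\pop^*.
\end{equation}

\subsection{Degree of the positivity certificates}

Here we consider a single Archimedean tuple $g$ with $S=S(g)\ne\emptyset$. Write
$q_{\min}=\min_Sq$ and $\|q\|_X=\sup_X|q|$. On any closed ball or cube
containing $S$, the {\L}ojasiewicz inequality \cite[Corollary~2.6.7]{BCR}
provides $\mathfrak c>0$ and $L\ge1$ such that
\begin{equation}\label{eq:loj}
\dist(x,S)^L\le\mathfrak c\,G(x),\qquad\text{where } G=\sum_j\max(-g_j,0).
\end{equation}

\begin{theorem}[Effective Positivstellens\"atze]\label{thm:psatz}
Let $d\ge1$. There are a compact set $X\supset S$ and $\gamma,\theta>0$ such
that, for every polynomial $q$ of degree at most $d$ with $q_{\min}>0$,
\begin{equation}\label{eq:psatz}
q_{\min}\ge(\gamma/\ell)^\theta\,\|q\|_X\quad\Longrightarrow\quad
q\in\Q_\ell(g).
\end{equation}
One can take
\begin{itemize}
\item[(a)] in general, $\theta=1/L$, $\gamma=C(n,g)\,d^{2L}$ and
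$X=\{|x|\le R\}$;
\item[(b)] for the box $g=(\rho^2-x_j^2)_{j\le n}$, $\theta=1$,
$\gamma=C(n)\,d^{2n}$ and $X=S$;
\item[(c)] for the cube
$g=\bigl(\prod_{j\in I}(1-x_j^2)\bigr)_{I\subset\{1,\dots,n\}}$, $\theta=2$,
$\gamma=C(n)\,d$ and $X=S$;
\item[(d)] for the ball $g=(1-|x|^2)$, $\theta=2$, $\gamma=C(n)\,d$ and $X=S$.
\end{itemize}
\end{theorem}

Let $B$ be the cube $[-1,1]^n$ or the unit ball, let $g_B$ be its tuple from (c)
or (d), and write $\|\cdot\|=\|\cdot\|_B$. Polynomials are identified with their
restrictions to $B$. We use three classical inequalities. The last two serve
only to track the dependence of $\gamma$ on $d$.
\begin{itemize}
\item \emph{Bernstein} \cite{DL}: a trigonometric polynomial $u$ of degree at
most $d$ has $\sup|u''|\le d^2\sup|u|$.
\item \emph{Markov} \cite{Wil}: a polynomial $q$ of degree at most $d$ has
$|\nabla q|\le2d^2\|q\|$ on $B$.
\item \emph{Chebyshev} \cite{DL}: a univariate polynomial $u$ of degree at most
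$d$ with $|u|\le1$ on $[-1,1]$ has $|u(\cosh s)|\le\cosh(ds)$.
\end{itemize}

\begin{lemma}[Averaging operator]\label{lem:T}
There is $c=c(n)\ge1$ with the following property. For each real $\ell>0$, one
can attach to every $x\in B$ a random point $Y_x\in B$ so that the operator
$T_\ell\varphi(x)=\EE\,\varphi(Y_x)$ on bounded Borel functions satisfies
\begin{itemize}
\item[(i)] $\EE\,|Y_x-x|\le c/\ell$;
\item[(ii)] if $\varphi\ge0$ on $B$, then $T_\ell\varphi\in\Q_\ell(g_B)$;
\item[(iii)] if $q$ is a polynomial of degree at most $D$, then so is $T_\ell q$,
and $\|q-T_\ell q\|\le(cD/\ell)^2\|q\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $B$ be the ball. Put $N=1+\lfloor\ell/(2n)\rfloor$. The power of the Fej\'er
kernel
\[
P(\cos\tau)=\Bigl(\frac{\sin(N\tau/2)}{N\sin(\tau/2)}\Bigr)^{2n}
\]
defines a polynomial $P$ of degree $n(N-1)\le\ell/2$. Lift $x$ to a point
$z=(x,u)$ of the unit sphere of $\RR^{n+1}$. Draw $Z$ on that sphere with
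density proportional to $P(z\cdot Z)^2$, and let $Y_x$ consist of its first $n$
coordinates. By reflection, the law of $Y_x$ does not depend on the sign of $u$.
In polar coordinates,
\[
Z=z\cos\tau+\xi\sin\tau,
\]
where $\xi$ is a uniform unit vector orthogonal to $z$, and $\tau\in[0,\pi]$ is
independent of $\xi$, with density proportional to
$P(\cos\tau)^2\sin^{n-1}\tau$.

(i) The fraction defining $P$ is at most $\min(1,\pi/(N\tau))$ in absolute
value. For $\tau\le1/N$ it is at least $2/\pi$, and so is $(\sin\tau)/\tau$.
Therefore
\[
\EE\,\tau^2\le
\frac{\int_0^\infty\min(1,\pi/(N\tau))^{4n}\,\tau^{n+1}\,d\tau}
{(2/\pi)^{5n}\int_0^{1/N}\tau^{n-1}\,d\tau}
=\frac{C(n)}{N^2}\le\frac{c^2}{\ell^2}.
\]
Since $|Y_x-x|\le\tau$, this gives (i).

(ii) For $y=(y',y_{n+1})$ on the sphere, use $u^2=1-|x|^2$ to write
$P(z\cdot y)=\alpha_y(x)+u\beta_y(x)$, with polynomials $\alpha_y,\beta_y$ of
degrees at most $\ell/2$ and $\ell/2-1$. Averaging over the two signs of $u$
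shows that $T_\ell\varphi(x)$ is a positive constant times
\[
\int\varphi(y')\,\bigl(\alpha_y(x)^2+(1-|x|^2)\,\beta_y(x)^2\bigr)\,dy .
\]
An integral of squares of bounded degree has a positive semidefinite Gram
matrix, so it is a sum of squares. This gives (ii).

(iii) The powers $(a\cdot x)^j$ with $j\le D$ span the polynomials of degree at
most $D$. View $a$ as a vector of $\RR^n\times\{0\}$ and expand
$(a\cdot Z)^j=((a\cdot x)\cos\tau+(a\cdot\xi)\sin\tau)^j$. The moment
$\EE(a\cdot\xi)^s$ vanishes for odd $s$, and is a constant times
$(|a|^2-(a\cdot x)^2)^{s/2}$ for even $s$. So $T_\ell$ does not raise degrees.

Next, regard $q$ as a function on the sphere. For fixed $\xi$, the function
$\tau\mapsto q(z\cos\tau+\xi\sin\tau)$ is a trigonometric polynomial of degree
at most $D$, bounded by $\|q\|$. Taylor's formula and Bernstein's inequality
give
\[
|q(Z)-q(z)-\tau\,\nabla q(z)\cdot\xi|\le\tfrac12D^2\tau^2\|q\|.
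\]
The linear term has mean zero, and (iii) follows.

For the cube, draw the coordinates of $Y_x$ independently by the one-dimensional
rule of order $\ell/n$. Multiplying out the $n$ kernels gives (ii). The operator
is a composition of $n$ one-variable operators, none of which raises the total
degree or the uniform norm. So the errors in (i) and (iii) add up, and only $c$
changes.
\end{proof}

\begin{lemma}[Certificate criterion]\label{lem:cert}
If $\deg q\le D$, $\ell\ge2cD$ and $q\ge2\|q-T_\ell q\|$ on $B$, then
$q\in\Q_\ell(g_B)$.
\end{lemma}

\begin{proof}
By (iii), $I-T_\ell$ has norm at most $1/4$ on the polynomials of degree at most
$D$. Thus $\varphi=\sum_{s\ge0}(I-T_\ell)^sq$ satisfies $T_\ell\varphi=q$ and
$\|\varphi-q\|\le2\|q-T_\ell q\|$. Hence $\varphi\ge0$ on $B$, and (ii) applies.
\end{proof}

For a general set $S$, we add a multiple of $G$ to $q$ to make it positive on
$B$, and then smooth this penalty. A quadratic version of the first step is
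\cite[Proposition~1]{HVZ}.

\begin{proposition}\label{prop:general}
Suppose that $g_B\subset\Q_e(g)$, so that $S\subset B$, and that \eqref{eq:loj}
holds on $B$. Let $\Lambda$ be the sum of the Lipschitz constants of the $g_j$
on $B$. If $\deg q\le d$, with $d\ge1$, and $q_{\min}>0$, then
$q\in\Q_{6ck+e}(g)$, where
\[
k=12c\,(1+\mathfrak c\Lambda)\,\omega^L+\max_j\deg g_j,\qquad
\omega=4d^2\|q\|/q_{\min}.
\]
\end{proposition}

\begin{proof}
Normalize $\|q\|=1$ and write $\eta=q_{\min}$.

\smallskip\noindent\textbf{1. The penalty.}
Put $M=2d^2\mathfrak c\,\omega^{L-1}$ and $\Phi=q+MG$. Let $x\in B$ and
$\delta=\dist(x,S)$. By Markov's inequality, $q(x)\ge\eta-2d^2\delta$. If
$\delta\le1/\omega$, this is at least $\eta/2$. Otherwise \eqref{eq:loj} gives
$MG(x)\ge2d^2\delta$. So $\Phi\ge\eta/2$ on $B$. Moreover $\Phi$ is Lipschitz
with constant
\[
H=2d^2+M\Lambda\le\tfrac\eta2(1+\mathfrak c\Lambda)\,\omega^L .
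\]
Setting $\zeta=cH/k$, we conclude from the choice of $k$ that $\Phi\ge12\zeta$
on $B$.

\smallskip\noindent\textbf{2. The multipliers.}
Let $\chi_j$ be the indicator function of $\{g_j<0\}$, so that
$\Phi=q-M\sum_j\chi_j^2g_j$. Define
\[
s_j=T_k\chi_j,\qquad F=q-M\sum_js_j^2g_j .
\]
By (ii), $s_j$ is a polynomial of degree at most $k$, so $\deg F\le3k$. If
$\chi_j(y)\ne\chi_j(x)$, then $|g_j(x)|\le|g_j(y)-g_j(x)|$. Since
$0\le s_j\le1$ on $B$, it follows that
\[
|g_j(x)|\,|s_j(x)^2-\chi_j(x)^2|
\le2\,|g_j(x)|\;\EE\,|\chi_j(Y_x)-\chi_j(x)|
\le2\,\EE\,|g_j(Y_x)-g_j(x)| .
\]
Summing over $j$ and using (i), we get $\|F-\Phi\|\le2M\Lambda c/k\le2\zeta$.

\smallskip\noindent\textbf{3. The certificate.}
Let $T=T_{6ck}$. By (i), $\|\Phi-T\Phi\|\le\zeta$. Therefore
\[
\|F-TF\|\le2\|F-\Phi\|+\|\Phi-T\Phi\|\le5\zeta,
\qquad\text{while}\qquad F\ge10\zeta\text{ on }B .
\]
Lemma~\ref{lem:cert} with $D=3k$ gives
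$F\in\Q_{6ck}(g_B)\subset\Q_{6ck+e}(g)$. The last cone then contains
$q=F+M\sum_js_j^2g_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psatz}]
For (c) and (d), take $\gamma=2cd$. The premise of \eqref{eq:psatz} forces
$\ell\ge2cd$ and, by (iii), $q_{\min}\ge4\|q-T_\ell q\|$. So
Lemma~\ref{lem:cert} applies.

For (a), rescale to $R=1$ and apply Proposition~\ref{prop:general} with $B$ the
ball.

The box has $L=1$, so the exponent in (b) already follows from (a). To make
$\gamma$ polynomial in $d$, we use a slightly larger cube, as in \cite{BS}.
Rescale to $\rho=d^2/(d^2+1)\ge1/2$. Then \eqref{eq:loj} holds on $\RR^n$ with
$L=\mathfrak c=1$. For $B=[-1,1]^n$, the members of $g_B$ have degree at most
$2n$ and are at least $(d^2+1)^{-n}$ on $S$. Since $n-|x|^2\in\Q_2(g)$,
Proposition~\ref{prop:general} for the ball of radius $\sqrt n$ puts them in
$\Q_e(g)$ with $e\le C(n)d^{2n}$. Now apply the proposition to $q$ and the cube
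$B$. As $1/\rho\le\cosh(\sqrt2/d)$, Chebyshev's inequality on lines through the
origin gives $\|q\|_B\le\cosh(\sqrt2)\,\|q\|_S$, and (b) follows.
\end{proof}

\subsection{Convergence of the optimal values}

Let $p=f-h\cdot v^*$ and $d\ge\max(1,\deg p,\deg b)$. For each $i$, take
$X_i,\gamma_i,\theta_i$ from Theorem~\ref{thm:psatz} for $g^i$ and $d$. Any
other triple satisfying \eqref{eq:psatz} may be used as well.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:feas}--\ref{as:att} and~\ref{as:arch} hold. Fix any
numbers $A_i>\|p_i\|_{X_i}$, and put
\begin{equation}\label{eq:kappa}
\varepsilon_\ell=\max_i\frac{A_i}{b_{i,\min}}
\Bigl(\frac{\gamma_i}{\ell}\Bigr)^{\theta_i},\qquad
\kappa=\max_i\frac{t\cdot w}{b_{i,\min}}\,\gamma_i^{\theta_i}A_i,\qquad
\theta=\min_i\theta_i .
\end{equation}
Then $\dop^*-\dop^*_\ell\le(t\cdot w)\,\varepsilon_\ell\le\kappa\,\ell^{-\theta}$
as soon as $\ell\ge1$ is so large that
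\begin{equation}\label{eq:threshold}
\supp v^*\cup\supp w\subset J_\ell
\qquad\text{and}\qquad
\|p_i\|_{X_i}+\varepsilon_\ell\|b_i\|_{X_i}\le A_i\ \text{ for all }i .
\end{equation}
\end{theorem}

\begin{proof}
The vector $v=v^*-\varepsilon_\ell w$ lies in $-K^*$ and is supported in
$J_\ell$. Its slack $q=f-h\cdot v=p+\varepsilon_\ell b$ satisfies
\[
\|q_i\|_{X_i}\le A_i,\qquad
\min_{S_i}q_i\ge\varepsilon_\ell\,b_{i,\min}\ge(\gamma_i/\ell)^{\theta_i}A_i>0 .
\]
By \eqref{eq:psatz}, $q\in\Q_\ell$. So $v$ is feasible in \eqref{eq:Dl}, and
$\dop^*_\ell\ge t\cdot v=\dop^*-(t\cdot w)\varepsilon_\ell$. The second
inequality holds because $\ell^{-\theta_i}\le\ell^{-\theta}$ and
$t\cdot w\ge\apply\mu b\ge0$ for $\mu\in\mathcal F$.
\end{proof}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, for $\ell$ satisfying
\eqref{eq:threshold},
\[
0\le\pop^*-\pop^*_\ell\le\dop^*-\dop^*_\ell\le\kappa\,\ell^{-\theta}.
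\]
With a larger $\kappa$, this holds at every integer order $\ell\ge1$ for which
\eqref{eq:Dl} is feasible.
\end{corollary}

\begin{proof}
Combine \eqref{eq:weak}, Proposition~\ref{prop:dual} and
Theorem~\ref{thm:main}. Condition \eqref{eq:threshold} excludes only finitely
many integer orders.
\end{proof}

\begin{remark}\label{rem:compare}
The constant in \cite[Theorem~2.4]{GM} is \eqref{eq:kappa} with
\[
A_i=2f_{i,\max}+\|v^*\|_1\max_{j\in\supp v^*}\|h_{i,j}\|_{S_i},
\qquad f_{i,\max}=\max_{S_i}f_i .
\]
The proof there takes $\varepsilon_\ell\le f_{i,\max}/\|b_i\|_{S_i}$, which
requires $f_{i,\max}>0$ and $\ell$ large. The printed statement omits these two
restrictions, but it fails without them. Indeed, in polynomial optimization
($h=t=w=1$, $K=\{0\}$), the cost $f=-1$ makes that constant negative, and
$\dop^*_\ell=-\infty$ whenever $\ell<\deg f$.

Suppose then that $f_{i,\max}>0$. In cases (b)--(d) we have
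$0\le p_i\le A_i-f_{i,\max}$ on $X_i=S_i$. So this $A_i$ is admissible, and the
restriction used in \cite{GM} implies the inequality in \eqref{eq:threshold}. In
case (a) our norm is taken on an ambient set, as it is in
\cite[Theorem~1.7]{BM}, on which \cite{GM} relies. Since $1/L>1/(2.5nL)$, the
$i$th term of our $\varepsilon_\ell$ is nevertheless eventually smaller than its
counterpart in \cite{GM}. Thus the bound of \cite{GM} is recovered for large
$\ell$ in all four cases. Theorem~\ref{thm:main} itself needs no sign condition
on $f$.
\end{remark}

\subsection{Convergence of the feasibility sets}

The second result of \cite{GM} applies Theorem~A to all costs of degree at most
$k$ at once. Let $\mathcal F^{(k)}\subset L^{(k)}_\ell$ be the restrictions to
degree at most $k$ of the feasible sets of \eqref{eq:P} and \eqref{eq:Pl}. Let
$\rho_H$ be the Hausdorff distance for the norm
$\max_{i,\alpha}|\apply{\lambda_i}{x^\alpha}|/\alpha!$. The unit ball $U$ of the
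dual norm consists of the $f$ of degree at most $k$ with
$\sum_{i,\alpha}\alpha!\,|f_{i,\alpha}|\le1$.

\begin{corollary}\label{cor:haus}
Let Assumptions~\ref{as:feas}, \ref{as:full} and~\ref{as:arch} hold. Suppose
that every cost $f\in U$ has a dual maximizer $v^*$, with
$\max_{j\in\supp v^*}\deg h_j$ and the norms $\|(h\cdot v^*)_i\|_{X_i}$ bounded
independently of $f$. Then there is $\kappa'$ such that
$\rho_H(\mathcal F^{(k)},L^{(k)}_\ell)\le\kappa'\ell^{-\theta}$ for all large
$\ell$.
\end{corollary}

\begin{proof}
One choice of $d$, of the $A_i$ and of the threshold serves all $f\in U$. Let
$\kappa'$ be the resulting constant \eqref{eq:kappa}. For
$\lambda\in L^{(k)}_\ell$, the dual formula for the distance to a convex set
gives
\[
\dist(\lambda,\mathcal F^{(k)})
=\sup_{f\in U}\Bigl(\inf_{\mu\in\mathcal F}\apply\mu f-\apply\lambda f\Bigr)
\le\sup_{f\in U}\bigl(\pop^*(f)-\pop^*_\ell(f)\bigr)
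\le\kappa'\ell^{-\theta}.\qedhere
\]
\end{proof}

The uniformity in $f$ is implicit in \cite[Theorem~2.11]{GM}, whose proof uses
the same bounds on $v^*$ for every $f\in U$. Attainment for a single cost is not
enough.

\begin{example}
On the unit disk take $f=0$, with the constraints $\apply\mu1=1$ and
$\apply\mu{x_1^2+x_1^{2j}}\le2a_j^2$ for $j\ge1$, where $1\ge a_j\downarrow0$.
All four assumptions hold, with $v^*=0$. Feasible measures are supported on
$\{x_1=0\}$, whereas the Dirac measure at $(a_j,0)$ is feasible at order $2j$.
So $\rho_H(\mathcal F^{(1)},L^{(1)}_{2j})\ge a_j$, which may decay arbitrarily
slowly.
\end{example}

\section{Conclusion}

The convergence rates of \cite{GM} follow from the three properties of the
averaging operator in Lemma~\ref{lem:T}. Inverting this operator gives the
exponent $2$ on the ball and for the preordering of the box. Applying it to
indicator functions gives the exponent $1/L$ for every Archimedean module, and
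hence the exponent $1$ for the box. It would be interesting to know whether an
argument of similar length can reach the sharp rates of \cite{B+,ZG}.

\appendix
\section{Proof of strong duality}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
We use the value function, as is standard in convex duality \cite{Roc}. For
$\varphi\in\mathcal C$, set
\[
\psi(\varphi)=\inf\{t\cdot u:\ u\in K^*,\ h\cdot u-\varphi\in\mathcal C_+\},
\qquad\text{so that }\psi(-f)=-\dop^* .
\]
A large multiple of $w$ is admissible, so $\psi(\varphi)<\infty$. For
$\nu\in\mathcal F$ and admissible $u$, we have
$t\cdot u\ge\apply\nu{h\cdot u}\ge\apply\nu\varphi$. Thus $\psi$ is finite, and
$\dop^*\le\pop^*$.

Since $K^*$ is a convex cone, $\psi$ is sublinear. The Hahn--Banach theorem
gives a linear functional $\mu\le\psi$ on $\mathcal C$ with
$\apply\mu{-f}=\psi(-f)$. For $\varphi\in\mathcal C_+$, the choice $u=0$ shows
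that $\apply\mu{-\varphi}\le\psi(-\varphi)\le0$. So $\mu\in\mathcal M_+$ by the
Riesz representation theorem. For $u\in K^*$, we have
$\apply\mu{h\cdot u}\le\psi(h\cdot u)\le t\cdot u$. The continuous functionals
on $\RR^J$ are the finitely supported sequences, so none of them strictly
separates $t-\apply\mu h$ from the closed convex cone $K$. Hence
$\mu\in\mathcal F$, and $\pop^*\le\apply\mu f=\dop^*$.
\end{proof}

\end{document}
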